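# Dynamic Watermarking with Exact Equal Opportunity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The false alarm rate of a dynamic watermarking test usually depends on the measurement noise. Olfat et al. sought to remove this dependence, a property called equal opportunity, for long windows and a fixed covariance inside a known polytope. For a known LTI plant with known, nondegenerate Gaussian process noise, we construct randomized tests whose false alarm rate equals a prescribed level exactly, at every window length. We treat two cases. In the first, the measurement noise is Gaussian with a fixed unknown covariance. In the second, it is independent over time and symmetric, with a law that may change arbitrarily. Under Gaussian noise with fixed or slowly varying positive definite covariance, exactness costs no local asymptotic power: our tests match any asymptotically valid test whose local power converges uniformly on compact sets. We also find the largest local power compatible with asymptotic equalized odds, and attain it with an exact false alarm rate.

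## I. INTRODUCTION

Controllers for cyberphysical systems act on measurements that an adversary may corrupt. Dynamic watermarking adds a private excitation to the input and checks that the measurements respond to it correctly [1]–[3]. These checks are calibrated to the measurement noise, which differs between devices and changes with the environment.

Olfat et al. [4] posed this as a fairness problem. Their main theorem states that, for long windows, the false alarm rate of a likelihood-based test does not depend on a fixed Gaussian noise covariance in the interior of a known polytope. They also propose a test for slowly varying covariance, without a fairness guarantee.

We strengthen this result for their plant and attack models, under the nondegeneracy assumptions of Sect. II-A.

* Equal opportunity holds exactly, at every window length. This remains possible when the measurement noises are independent and symmetric with arbitrary time-varying laws (Theorem 1).
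* Under Gaussian noise with fixed or Lipschitz-varying positive definite covariance, no local asymptotic power is lost, in the sense of Sect. II-D. The same tests detect every fixed attack with bounded Gaussian residuals, except those that only mimic a change of noise covariance (Theorem 1).
* The local power can also be made independent of the covariance, and we find the sharp price of doing so (Theorem 2).

### A. Fairness

We use the notions of Hardt et al. [5] as adapted in [4], with the law of the measurement noise as the protected attribute. A test has *equal opportunity* if its false alarm rate does not depend on this law. It has *equalized odds* if the same is also true of its detection probability against each attack. Statisticians call a test with equal opportunity *similar*.

### B. Relation to Earlier Work

Finite-sample watermarking tests appear in [6], where concentration inequalities bound the false alarm rate for bounded i.i.d. noise of known covariance. Known time-varying systems are treated in [7]. Similar tests were studied by Linnik [8], and Zhang et al. [9] characterize when exact p-values exist for polytopes of distributions. Sign-based tests are exact for independent symmetric noise that is observed directly [10]. Here the noise is mixed with a hidden state.

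Several of our tools are borrowed:

* Parity relations come from fault detection [11] and have been applied to replay attacks [12].
* Dividing out a Gaussian characteristic function is the usual deconvolution device [13].
* Converting bounded statistics into coin tosses gives exact tests in [14].
* Tracking a Gaussian payoff with a martingale appears in [15], and related betting tests appear in [16]–[18].
* Our upper bound on power follows Le Cam's method [19, Ch. 15].

The main new ingredient is a family of interleaved parity statistics. They are exactly centered under all the noise laws above, yet they retain all the usable information about an attack.

### C. Outline

Sect. II gives the models and reviews [4]. Sect. III constructs the tests and proves both theorems. Sect. IV works through two examples.

## II. PRELIMINARIES

### A. LTI System Model

The plant, observer and watermarked controller are

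$$
\begin{aligned}
x_{n+1}&=Ax_n+Bu_n+w_n, & y_n&=Cx_n+z_n+v_n,\\
\hat x_{n+1}&=A\hat x_n+Bu_n+Lr_n, & r_n&=C\hat x_n-y_n, \qquad u_n=K\hat x_n+e_n,
\end{aligned}\tag{1}
$$

with $x_n\in\mathbb R^p$, $u_n\in\mathbb R^q$ and $y_n\in\mathbb R^m$. The signal $v_n$ is the attack.

The matrices are known, $A+BK$ and $A+LC$ are Schur stable, and $CA^kB\neq0$ for some $k\ge0$. The process noise $w_n$ and the watermark $e_n$ are centered Gaussian with known covariances $\Sigma_W,\Sigma_E\succ0$. All the $w_n,z_n,e_n$ and the initial state are independent. There are two cases for the measurement noise.

* **Fixed case.** The $z_n$ are i.i.d. $\mathcal N(0,\Sigma_Z)$, where $\Sigma_Z\succeq0$ is unknown and lies in a known affine space $\mathcal A$ of symmetric matrices. This space contains a positive definite matrix.
* **Varying case.** Each $z_n$ has its own unknown law, symmetric about the origin. Here $\mathcal A$ is the space of all symmetric matrices.

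Let $\mathcal M=\mathcal A-\mathcal A$ and $\psi_n=(r_n,e_n)$. A *test* is a function $\phi_\ell(\psi_1,\dots,\psi_\ell)\in[0,1]$, the probability of raising an alarm. Fix $\gamma\in(0,1)$. A test is *exact* if $E\phi_\ell=\gamma$ without attack, for every initial state and every noise law in the case considered.

Without attack, the error $\delta_n=\hat x_n-x_n$ obeys

$$\delta_{n+1}=A\delta_n+Lr_n-w_n,\qquad r_n=C\delta_n-z_n.\tag{2}$$

Let $\xi$ denote both the forward shift and its symbol $e^{\mathrm i\lambda}$. Put $R=C(\xi I-A-LC)^{-1}$ and $H=I+RL$. Then $H^{-1}=I-C(\xi I-A)^{-1}L$ at all but finitely many frequencies. In steady state $r=-Hz-Rw$, so for a fixed noise covariance $\Sigma$ the spectral density of $\psi$ is

$$F_\Sigma=\operatorname{diag}(H\Sigma H^*+R\Sigma_WR^*,\ \Sigma_E).$$

Since $H-RL=I$, we have $F_\Sigma\succ0$ at every frequency when $\Sigma\succ0$. We write $\Delta^f=\operatorname{diag}(HfH^*,0)$.

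### B. Attack Model

As in [3], [4], attacks have the form

$$v_n=\alpha(Cx_n+z_n)+C\eta_n+\zeta_n,\qquad \eta_{n+1}=(A+BK)\eta_n+\omega_n.$$

Here $\omega_n\sim\mathcal N(0,\Sigma_O)$ and $\zeta_n\sim\mathcal N(0,\Sigma_S)$ are i.i.d. and independent of all other noise, and $\eta$ is stationary. Write $h=(\alpha,\Sigma_O,\Sigma_S)$, and let $\mathcal H$ be the linear span of these parameters. The spectral density $f_h$ of $C\eta+\zeta$ is linear in $h$.

When $\alpha=0$, the attack replaces $z$ by $z+v$ and so adds $\Delta^{f_h}$ to $F_\Sigma$. We call it *masked* if, in addition, $f_h$ is a constant matrix in $\mathcal M$.

For general $\alpha$, let $k_0$ be the least $k$ with $CA^kB\ne0$. An impulse in $e_n$ moves $x$ and $\hat x$ identically until it reaches the output. Hence $r_{n+j}$ is independent of $e_n$ for $j\le k_0$, and

$$E\,r_{n+k_0+1}e_n^{\mathsf T}=-\alpha\,CA^{k_0}B\,\Sigma_E.\tag{3}$$

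An attacked system has *bounded Gaussian residuals* if the $z_n$ are Gaussian, $\psi$ is a centered Gaussian process, and the covariance matrix of $(\psi_1,\dots,\psi_\ell)$ has operator norm bounded in $\ell$. For a centered Gaussian start and Gaussian noise with bounded covariances, this holds whenever the attacked loop is stable. It also holds when $\alpha=-1$ and $A+BK+LC$ is Schur stable.

### C. (Asymptotic) Covariance-Robust Watermarking

In [4], $\Sigma_Z$ lies in the interior of a polytope $\Omega^Z$. This is covered by our fixed case, with $\mathcal A$ the affine hull of $\Omega^Z$. Let $S$ be the sum over the window of the outer products of $(r_n,e_{n-k'-1})$, for a fixed lag $k'$. The statistic of [4] is

$$T(S)=\min_V\big\{(m+q+1-\ell)\log\det S+\operatorname{tr}(VS)-\ell\log\det V\big\},$$

where $V^{-1}$ ranges over the covariances of that vector allowed by $\Omega^Z$. Theorem 1 of [4] appeals to Wilks' theorem to conclude that thresholding $T$ gives equal opportunity for large $\ell$.

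*Remark 1:* This statistic needs recalibration even asymptotically. Let $m=q=1$, let $\varrho=S_{12}/\sqrt{S_{11}S_{22}}$ and let $t=S_{22}/(\ell\Sigma_E)$. With probability tending to one,

$$T=c_\ell+3\log\det(S/\ell)+\ell(t-1-\log t)-\ell\log(1-\varrho^2)$$

for a deterministic $c_\ell$. The last two terms converge to independent $\chi^2_1$ variables. The threshold $c_\ell+\nu$ therefore has limiting false alarm rate $\min\{1,e^{-\nu/2}(\Sigma_E\operatorname{Var}r_n)^{3/2}\}$, which depends on $\Sigma_Z$. We do not use that theorem below.

### D. Local Power

We compare tests under Gaussian noise and attacks with parameters of order $\ell^{-1/2}$. Fix a nonempty, relatively open set $\mathcal O\subset\mathcal A$ of positive definite matrices. A *path* is a Lipschitz map $\sigma:[0,1]\to\mathcal O$, which must be constant in the fixed case.

Let $P_{\sigma,h}$ be the law of the window when $z_n\sim\mathcal N(0,\sigma(n/\ell))$ and the attack is $h/\sqrt\ell$. The loop runs from $n=-\infty$, with $\sigma(s)=\sigma(0)$ for $s<0$. It is stable for large $\ell$.

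Choose increasing compact sets $\mathcal O_k\subset\mathcal O$ whose relative interiors cover $\mathcal O$. Let $\mathcal K_k$ consist of the $(\sigma,h)$ for which $\sigma$ is a $k$-Lipschitz path in $\mathcal O_k$ and $h$ is an attack with $|h|\le k$. This set is compact in the uniform norm.

A sequence of tests has *local power* $\beta$ if $E_{\sigma,h}\phi_\ell\to\beta(\sigma,h)$ uniformly on every $\mathcal K_k$. Asymptotic equal opportunity means $\beta(\sigma,0)\equiv\gamma$. *Asymptotic equalized odds* means that, in addition, $\beta(\sigma,h)$ does not depend on $\sigma$ for any $h$.

We use two inequalities for a standard normal vector $\Xi$ and a smooth $\kappa$-Lipschitz function $G$ [22, Thms. 3.20 and 5.6]:

$$\operatorname{Var}G(\Xi)\le E|\nabla G(\Xi)|^2,\qquad P\big(G(\Xi)-EG(\Xi)\ge t\big)\le e^{-t^2/(2\kappa^2)}.\tag{4}$$

## III. DYNAMIC WATERMARKING WITH EXACT EQUAL OPPORTUNITY

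We treat the fixed and varying cases together. We first build centered statistics, then bound the power of all tests, and then attain that bound with exact tests.

### A. Interleaved Parity Statistics

For $N\ge1$, let $d_N(\xi)=\det(\xi^NI-A^N)$. This polynomial contains only powers of $\xi^N$. By the Cayley–Hamilton theorem $d_N(A)=0$, so $P_N=d_N(\xi)(\xi I-A)^{-1}$ is a polynomial matrix of degree $pN-1$. Define the computable signal

$$X^N=(CP_NL-d_NI)\,r.$$

The symbol of this filter is $-d_NH^{-1}$.

**Lemma 1.** *Without attack, $X^N=CP_Nw+d_Nz$, whatever the initial state.*

*Proof:* Applying $P_N$ to the first equation of (2) gives $d_N\delta=P_N(Lr-w)$. Substitute this into $d_Nr=Cd_N\delta-d_Nz$. ∎

In particular, $X^1_n$ depends only on the noise at times $n,\dots,n+p$. For a fixed noise covariance,

$$\operatorname{Cov}X^1_n=\Gamma+\|d_1\|^2\Sigma_Z,\tag{5}$$

where $\Gamma$ is known and $\|d_1\|^2\ge1$ is the sum of the squared coefficients of $d_1$.

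A *pair* $a=(U,V)$ consists of two scalar signals of one of the following types. Parentheses denote coordinates.

1. $U_n=X^N_{n+k}(i)$ and $V_n=X^N_n(j)$, where $k\in\mathbb Z$ is not a multiple of $N$.
2. $U_n=e_{n+k}(i)$ and $V_n=X^1_n(j)$, where $k\in\mathbb Z$.
3. $U_n=\sum_{i=1}^mX^1_{n+i(p+1)}(i)$ and $V_n=\sum_{i=1}^m(M'X^1_{n+i(p+1)})(i)$, where $M'$ belongs to a fixed basis of $\mathcal M^\perp$.

Here $\mathcal M^\perp$ is the orthogonal complement among symmetric matrices, so type 3 occurs only in the fixed case.

The *support* of $(U_n,V_n)$ is the smallest interval of times containing the data used to compute it, counting all of $n,\dots,n+pN$ for $X^N_n$. Without attack, Lemma 1 shows that $(U_n,V_n)$ is a function of the noise in its support. Disjoint supports therefore give independent variables.

Each pair has a known constant $c_a$. For types 1 and 2, it is the covariance of $U_n$ and $V_n$ with their $z$-terms deleted. For type 3, it is the full covariance $\operatorname{tr}\big(M'(\Gamma+\|d_1\|^2\Sigma_Z)\big)$, which is the same for all $\Sigma_Z\in\mathcal A$. For $\varepsilon>0$, define the bounded statistic

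$$g^a_{\varepsilon,n}=\frac{e^{-\varepsilon^2c_a}\cos\varepsilon(U_n-V_n)-e^{\varepsilon^2c_a}\cos\varepsilon(U_n+V_n)}{2\varepsilon^2}.\tag{6}$$

By Taylor expansion, $g^a_{\varepsilon,n}=U_nV_n-c_a+O\big(\varepsilon^2(1+U_n^4+V_n^4)\big)$ as $\varepsilon\to0$.

**Lemma 2.** *If $(U_n,V_n)$ is centered Gaussian, then*

$$Eg^a_{\varepsilon,n}=\varepsilon^{-2}e^{-\varepsilon^2E(U_n^2+V_n^2)/2}\sinh\big(\varepsilon^2(EU_nV_n-c_a)\big).\tag{7}$$

*Without attack, $Eg^a_{\varepsilon,n}=0$ for every noise law in the case considered.*

*Proof:* Formula (7) follows from the Gaussian characteristic function, and it settles type 3.

For types 1 and 2, write $U_n=U'+U''$ and $V_n=V'+V''$, where $U''$ and $V''$ collect the $z$-terms. In type 1 these involve different residue classes of times modulo $N$, and in type 2 we have $U''=0$. So $U''$ and $V''$ are independent, and $V''$ is symmetric. Now

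$$E\cos\varepsilon(U_n\pm V_n)=e^{-\varepsilon^2E(U'^2+V'^2)/2}\,e^{\mp\varepsilon^2c_a}\,E\cos\varepsilon(U''\pm V'').$$

The last factor is the same for both signs, so the two terms of (6) have equal means. ∎

We next show that the pairs miss nothing except changes of noise covariance. Let $\mathcal D$ be the real space of square-integrable Hermitian $(m+q)\times(m+q)$ functions $\Delta(\lambda)$ that satisfy $\Delta(-\lambda)=\overline{\Delta(\lambda)}$ and have zero lower-right $q\times q$ block. If $\mathsf u,\mathsf v$ are the row filters producing the pair $a$ from $\psi$, put

$$c_a[\Delta]=\frac1{2\pi}\int_{-\pi}^{\pi}\mathsf u\,\Delta\,\mathsf v^*\,d\lambda.$$

This is the change in $EU_nV_n$ when $\Delta$ is added to the spectral density of $\psi$.

**Lemma 3.** *A function $\Delta\in\mathcal D$ satisfies $c_a[\Delta]=0$ for all pairs $a$ if and only if $\Delta=\Delta^M$ for a constant $M\in\mathcal M$.*

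*Proof:* Suppose every $c_a[\Delta]$ vanishes, and put $\Theta=H^{-1}\Delta_{11}H^{-*}$.

The pairs of type 1 show that the Fourier coefficients of the square-integrable function $|d_N|^2\Theta$ vanish off the multiples of $N$. This function therefore has period $2\pi/N$. So does $|d_N|^2$, which is nonzero almost everywhere. Hence $\Theta$ has period $2\pi/N$ for every $N$.

Every bounded measurable function of $\Theta$ then has only a zeroth Fourier coefficient, so $\Theta$ equals a constant $M$ almost everywhere. The symmetries of $\Delta$ make $M$ real and symmetric.

The pairs of type 2 show that all Fourier coefficients of $\Delta_{21}(d_1H^{-1})^*$ vanish, so $\Delta_{21}=0$. The pairs of type 3 give $\|d_1\|^2\operatorname{tr}(M'M)=0$, so $M\in\mathcal M$. The same calculations prove the converse. ∎

### B. The Limit on Local Power

For a path $\sigma$, write $F(s,\lambda)=F_{\sigma(s)}(\lambda)$. Equip $L^2([0,1];\mathcal D)$ with the inner product

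$$\langle\Delta,\Delta'\rangle=\int_0^1\langle\Delta,\Delta'\rangle_s\,ds,\qquad \langle\Delta,\Delta'\rangle_s=\frac1{4\pi}\int_{-\pi}^{\pi}\operatorname{tr}(F^{-1}\Delta F^{-1}\Delta')\,d\lambda.$$

Let $\Delta_h(s,\cdot)$ be the derivative at $t=0$ of the spectral density of $\psi$ under noise covariance $\sigma(s)$ and attack $th$. It extends linearly to $h\in\mathcal H$.

Let $M_h(s)$ minimize $\|\Delta_h-\Delta^M\|_s$ over $M\in\mathcal M$. The normal equations are nonsingular and depend smoothly on $\sigma(s)$. Thus $M_h$ is linear in $h$, Lipschitz in $s$, and constant when $\sigma$ is. Define the *information*

$$\mathcal I_\sigma(h)=\|\bar\Delta_h\|^2,\qquad \bar\Delta_h=\Delta_h-\Delta^{M_h}.$$

Identifying matrices with constant paths, we have $\mathcal I_\sigma=\int_0^1\mathcal I_{\sigma(s)}\,ds$.

By (3) and the description of attacks with $\alpha=0$, we have $\mathcal I_\sigma(h)=0$ exactly when $\alpha=0$ and $f_h$ is a constant in $\mathcal M$. The rank $J$ of $\mathcal I_\sigma$ is therefore the same for all paths. Let $\mu_\sigma(h)\in\mathbb R^J$ be the coordinates of $\bar\Delta_h$ in an orthonormal basis of $\{\bar\Delta_h:h\in\mathcal H\}$, and let $Z\sim\mathcal N(0,I_J)$.

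Call a function $\beta$ *feasible* if it is continuous on each $\mathcal K_k$, satisfies $\beta(\sigma,0)\equiv\gamma$, and for each $\sigma$ has the form

$$\beta(\sigma,h)=E\,\varphi_\sigma\big(Z+\mu_\sigma(h)\big)\quad\text{for some measurable }\varphi_\sigma:\mathbb R^J\to[0,1].\tag{8}$$

**Lemma 4.** *For large $\ell$, uniformly on $\mathcal K_k$ and over events $\mathcal E$,*

$$P_{\sigma,h}(\mathcal E)=O\big(P_{\sigma,0}(\mathcal E)^{1/2}\big).\tag{9}$$

*If a sequence of tests has local power $\beta$, then $\beta$ is continuous on each $\mathcal K_k$ and has the form (8).*

*Proof:* The signal $\psi$ is the output of a stable filter that depends smoothly on $\alpha$ near zero. Its input is the independent sequence $(e_n,w_n,(1+\alpha)z_n+\zeta_n,\omega_n)$. Hence, uniformly on $\mathcal K_k$, the covariance matrix of the window is

$$\mathbf T(\sigma,h)=\mathbf T+\ell^{-1/2}\mathbf D_h+O(1/\ell)\tag{10}$$

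in operator norm, where $\mathbf T=\mathbf T(\sigma,0)$ and $\|\mathbf D_h\|=O(1)$.

These matrices have symbols $F$ and $\Delta_h$, in the following sense. Their $(n,n')$ blocks differ from the Fourier coefficients of index $n-n'$ of the symbols at $s=n/\ell$ by $O(\varrho^{|n-n'|}/\ell)$, for some $\varrho<1$. Since $\mathbf T$ is monotone in the noise covariances, its spectrum lies in a fixed compact subset of $(0,\infty)$.

Put $\mathbf E=\mathbf T^{-1/2}\mathbf T(\sigma,h)\mathbf T^{-1/2}-I$. The likelihood ratio has second moment $\det(I-\mathbf E^2)^{-1/2}$, which is bounded because $\|\mathbf E\|=O(\ell^{-1/2})$. The Cauchy–Schwarz inequality gives (9). Continuity of $\beta$ follows from uniform convergence.

Now fix $\sigma$ and consider the laws $P_{\sigma-M_h/\sqrt\ell,\,h}$. They satisfy (10) with the same $\mathbf T$, and with a matrix $\bar{\mathbf D}_h$ that is linear in $h$ and has symbol $\bar\Delta_h$. Put $\mathbf E_h=\mathbf T^{-1/2}\bar{\mathbf D}_h\mathbf T^{-1/2}$.

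By the geometric decay of the blocks, $\ell^{-1}$ times the trace of any fixed product of $\mathbf T$ and $\bar{\mathbf D}_h$ converges to $\frac1{2\pi}\iint\operatorname{tr}$ of the product of their symbols. Approximating $1/x$ uniformly by polynomials extends this to factors $\mathbf T^{-1}$. Therefore $\operatorname{tr}\mathbf E_h^2/(2\ell)\to\mathcal I_\sigma(h)$.

Under $P_{\sigma,0}$, the whitened window $\Xi=\mathbf T^{-1/2}\psi$ is standard normal. A second-order expansion gives the log-likelihood ratio

$$Z_\ell(h)-\tfrac12\mathcal I_\sigma(h)+o_P(1),\qquad Z_\ell(h)=\frac{\Xi^{\mathsf T}\mathbf E_h\Xi-\operatorname{tr}\mathbf E_h}{2\sqrt\ell}.$$

Diagonalizing $\mathbf E_h$ and applying Lindeberg's theorem shows that the linear map $Z_\ell(\cdot)$ converges in law to $\mu_\sigma(\cdot)^{\mathsf T}Z$. Along a subsequence, $\phi_\ell$ converges jointly with it to some $\phi_\infty\in[0,1]$.

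The likelihood ratios are bounded in $L^2$, and the perturbed parameters converge to $(\sigma,h)$ within some $\mathcal K_{k'}$. Hence

$$\beta(\sigma,h)=E\big[\phi_\infty\exp\big(\mu_\sigma(h)^{\mathsf T}Z-|\mu_\sigma(h)|^2/2\big)\big].$$

This is (8) with $\varphi_\sigma(x)=E[\phi_\infty\mid Z=x]$. ∎

### C. Exact Equal Opportunity

A martingale that starts at $\gamma$ and stays in $[0,1]$ defines an exact test. We steer one so that it ends near a desired test.

Let $\varphi:\mathbb R^J\to[\kappa,1-\kappa]$, with $\kappa>0$, have bounded derivatives up to order three and satisfy $E\varphi(Z)=\gamma$. Let $Y_1,\dots,Y_t$, with $t\le\ell$, be random vectors with $|Y_i|\le b_0/\sqrt\ell$. Let $\Lambda_i$ be deterministic matrices with $0\preceq\Lambda_i\preceq(b_0^2/\ell)I$. Define

$$W_i=\sum_{j\le i}Y_j,\qquad \varphi_i(x)=E\varphi\Big(x+\big(\textstyle\sum_{j>i}\Lambda_j\big)^{1/2}Z\Big),\qquad Q_i=\gamma+\sum_{j\le i}\nabla\varphi_j(W_{j-1})^{\mathsf T}Y_j.$$

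Stop at the first $i\ge0$ for which $Q_i$ is within $b_0\sup|\nabla\varphi|/\sqrt\ell$ of $\{0,1\}$, or at $i=t$ if there is none. Call the stopped value $Q$. No step exceeds that margin, so $Q\in[0,1]$.

**Lemma 5.** *If the $Y_i$ are independent and centered, then $EQ=\gamma$. There is an $\epsilon_0>0$, depending only on $\varphi$ and $\kappa$, such that if also*

$$\Big\|\sum_i\Lambda_i-I\Big\|+\sum_i\|\operatorname{Cov}Y_i-\Lambda_i\|\le\epsilon_0,\tag{11}$$

*then $P(|Q-\varphi(W_t)|>\kappa)=O(1/\ell)$, with a constant depending only on $\varphi$, $\kappa$ and $b_0$.*

*Proof:* The first claim is optional stopping.

For the second, note that $\varphi_{i-1}(x)=E\varphi_i(x+\Lambda_i^{1/2}Z)$, and that each $\varphi_i$ obeys the derivative bounds of $\varphi$. Two Taylor expansions at $W_{i-1}$ give

$$\varphi_i(W_i)-\varphi_{i-1}(W_{i-1})=Q_i-Q_{i-1}+\tfrac12\operatorname{tr}\big(\nabla^2\varphi_i(W_{i-1})(Y_iY_i^{\mathsf T}-\Lambda_i)\big)+O(\ell^{-3/2}).$$

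Sum over $i$, and replace $\Lambda_i$ by $\operatorname{Cov}Y_i$ in the trace. For small $\epsilon_0$, the cost of this replacement plus $|\varphi_0(0)-\gamma|$ is at most $\kappa/4$. The trace terms then form a martingale with variance $O(1/\ell)$.

By Doob's inequality, $\max_i|Q_i-\varphi_i(W_i)|\le\kappa/2$ except with probability $O(1/\ell)$. On this event every $Q_i$ lies in $[\kappa/2,1-\kappa/2]$. For large $\ell$ the process is then not stopped early, and $\varphi_t=\varphi$. ∎

We reserve a small part of the data for estimating the path. Split the window into $\lfloor\ell^{1/4}\rfloor$ nearly equal segments, and call the first $\lfloor\ell^{1/2}\rfloor$ times of each segment *pilot times*.

**Lemma 6.** *Let $\beta$ be feasible and $(\sigma_0,0)\in\mathcal K_k$. There are an open ball around $\sigma_0$ and exact tests $\phi_\ell$ such that*

$$\limsup_\ell|E_{\sigma_\ell,h_\ell}\phi_\ell-\beta(\sigma,h)|\le1/k$$

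*whenever $(\sigma_\ell,h_\ell)\to(\sigma,h)$ in $\mathcal K_k$ and $\sigma$ lies in the ball. Without attack, these tests depend only on the noise at non-pilot times.*

*Proof:* *Step 1: smoothing.* For $0<\tau\le1/(4k)$, put

$$\varphi(x)=\tau\gamma+(1-\tau)E\varphi_{\sigma_0}\big(\sqrt{1-\tau}\,x+\sqrt\tau Z\big).$$

This meets the requirements of Lemma 5 with $\kappa=\tau\min\{\gamma,1-\gamma\}$. Moreover,

$$E\varphi\big(Z+\mu_{\sigma_0}(h)\big)=\tau\gamma+(1-\tau)\beta\big(\sigma_0,\sqrt{1-\tau}\,h\big).$$

Fix $\tau$ so that this is within $1/(4k)$ of $\beta(\sigma_0,h)$ for all $|h|\le k$.

*Step 2: approximation by pairs.* Work in the inner product of $\sigma_0$. For a pair $a$, let $\rho_a=F(\mathsf u^*\mathsf v+\mathsf v^*\mathsf u)F$, so that $c_a[\Delta]=\langle\rho_a,\Delta\rangle_s$. For the stationary Gaussian process with density $F(s,\cdot)$, the formulas of Isserlis and Parseval give

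$$\sum_n\operatorname{Cov}\big(U^a_0V^a_0,\,U^{a'}_nV^{a'}_n\big)=\langle\rho_a,\rho_{a'}\rangle_s.\tag{12}$$

Suppose $\Delta$ is orthogonal to $\theta(s)\rho_a$ for every pair $a$ and every continuous $\theta$. There are countably many pairs, so Lemma 3 gives $\Delta(s,\cdot)=\Delta^{M(s)}$ with $M(s)\in\mathcal M$ for almost every $s$. Hence $\Delta$ is orthogonal to every $\bar\Delta_h$.

It follows that each $\bar\Delta_h$ lies in the closed span of the functions $\theta\rho_a$. We can thus choose finitely many pairs, and continuous weights $\theta_a:[0,1]\to\mathbb R^J$, so that the $J$ components of $\sum_a\theta_a\rho_a$ are arbitrarily close to the orthonormal basis defining $\mu_{\sigma_0}$.

*Step 3: the test.* Cut the window into blocks of length $b$. Discard the incomplete block and the $O(\ell^{3/4})$ blocks that contain pilot times. For the $i$-th remaining block, which starts at time $s_i\ell$, put

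$$Y_i=\ell^{-1/2}\sum_a\theta_a(s_i)\sum_ng^a_{\varepsilon,n}.$$

The inner sum runs over the $b_a=b-O(1)$ positions whose support lies in the block. Let $\Lambda_i$ be the covariance of $Y_i$ under $P_{\sigma_0,0}$, and take $\phi_\ell=Q$. Lemmas 1, 2 and 5 show that this test is exact for every $\ell$ and depends only on non-pilot noise.

*Step 4: the limit law.* Let $(\sigma_\ell,h_\ell)\to(\sigma,h)$. Under $P_{\sigma_\ell,0}$, the covariance of $W_t$ is a Riemann sum, with a limit $\Lambda(\sigma)$ that is continuous in $\sigma$. Lindeberg's theorem gives $W_t\Rightarrow\mathcal N(0,\Lambda(\sigma))$.

Under $P_{\sigma_\ell,h_\ell}$, equations (7) and (10) give

$$EW_t\to\tilde\mu_\sigma(h)=\sum_a\frac{b_a}{b}\int_0^1\theta_a(s)\,e^{-\varepsilon^2\varsigma_a(s)/2}\,c_a[\Delta_h(s,\cdot)]\,ds.$$

Here $\varsigma_a(s)=E(U_0^2+V_0^2)$ and $\Delta_h(s,\cdot)$ are both computed at covariance $\sigma(s)$.

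To control the fluctuations, write a coordinate of $W_t$ as $G(\psi)$. By (6), $|\nabla G|=O(1)$ and $\|\nabla^2G\|=O(\ell^{-1/2})$. Let $\mathbf T_1$ and $\mathbf T_0$ be the window covariances with and without attack, so that $\|\mathbf T_1^{1/2}-\mathbf T_0^{1/2}\|=O(\ell^{-1/2})$. The gradient of $G(\mathbf T_1^{1/2}\Xi)-G(\mathbf T_0^{1/2}\Xi)$ is then $O(\ell^{-1/2}+|\Xi|/\ell)$. By (4), this difference has variance $O(1/\ell)$. Therefore

$$W_t\Rightarrow\mathcal N\big(\tilde\mu_\sigma(h),\Lambda(\sigma)\big)\quad\text{under }P_{\sigma_\ell,h_\ell}.\tag{13}$$

*Step 5: choice of parameters.* Let $\varepsilon\to0$ and then $b\to\infty$. By (12), $\Lambda(\sigma_0)$ tends to the Gram matrix of the components of $\sum_a\theta_a\rho_a$. Also, $\tilde\mu_{\sigma_0}(h)$ tends to their inner products with $\Delta_h$. By Lemma 3, these equal their inner products with $\bar\Delta_h$.

By choosing the weights, then $b$, then $\varepsilon$, we can therefore bring $\Lambda(\sigma_0)$ arbitrarily close to $I$, and $\tilde\mu_{\sigma_0}$ arbitrarily close to $\mu_{\sigma_0}$ on $|h|\le k$.

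The matrix $\ell\operatorname{Cov}Y_i$ is a uniformly continuous function of $s_i$ and the $b$ noise covariances in its block. So, for suitable parameters and all $\sigma$ in a small ball around $\sigma_0$:

* condition (11) holds under $P_{\sigma_\ell,0}$ for large $\ell$;
* the mean of $\varphi$ under the limit law (13) is within $1/(2k)$ of $\beta(\sigma,h)$ for all $|h|\le k$.

By Lemma 5 and (9), $|Q-\varphi(W_t)|\le\kappa\le1/(4k)$ with $P_{\sigma_\ell,h_\ell}$-probability tending to one. The claim follows. ∎

The pilot times also suffice to detect attacks of fixed size.

**Lemma 7.** *There are tests $\phi^0_\ell$, exact at level $\gamma/\ell$, that without attack depend only on the noise at pilot times. They miss any fixed unmasked attack with bounded Gaussian residuals with probability $O(e^{-c\ell^{3/4}})$. The constant $c>0$ depends on the attack and the residual bound.*

*Proof:* The maps $h\mapsto c_a[\Delta^{f_h}]$ are linear on a finite-dimensional space, so finitely many of them have the same common kernel as all of them. Take the corresponding pairs, together with the pairs of type 2 that have $k=p-k_0-1$.

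For every unmasked attack, one of these pairs has $EU_nV_n-c_a$ equal to a nonzero constant independent of $n$. If $\alpha=0$, this follows from Lemmas 1 and 3. If $\alpha\ne0$, it follows from (3), because $X^1_n$ equals $-r_{n+p}$ plus a combination of earlier residuals.

Place $n_0\asymp\ell^{3/4}$ copies of each chosen pair on disjoint supports among the pilot times. For each copy, toss a coin with heads probability $(1+g^a_{1,n}/\cosh c_a)/2$. Without attack these coins are independent and fair, by Lemma 2.

Raise an alarm when $\max_a|\text{heads}_a-n_0/2|$ is large, randomizing at the threshold to obtain level exactly $\gamma/\ell$. Let $\phi^0_\ell$ be the probability of this alarm given the data. By Hoeffding's inequality, the threshold is $O(\sqrt{n_0\log\ell})$.

Under the attack, (7) shows that for some pair the means $Eg^a_{1,n}$ share one sign and are bounded away from zero. The sum of these $n_0$ statistics is an $O(\sqrt{n_0})$-Lipschitz function of a standard normal vector. By (4), and Hoeffding's inequality for the coins, the number of heads deviates from $n_0/2$ by a fixed multiple of $n_0$ except with probability $O(e^{-cn_0})$. ∎

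**Theorem 1.** *Under the assumptions of Sect. II, the following hold in both the fixed and the varying case.*

*(a) Every feasible $\beta$ is the local power of a sequence of tests $\phi^*_\ell$ that are exact for every $\ell\ge1$. The same tests miss any fixed unmasked attack with bounded Gaussian residuals with probability $O(e^{-c\ell^{3/4}})$, with $c$ as in Lemma 7.*

*(b) Suppose any sequence of tests has local power $\beta$, with $\beta(\sigma,0)\le\gamma$ for every path $\sigma$. Then there are tests as in (a) with local power at least $\beta$ everywhere. If $\beta(\sigma,0)\equiv\gamma$, their local power equals $\beta$.*

*Proof:* (a) On each segment, average $X^1_nX^{1\mathsf T}_n$ over the positions supported in its pilot times, and solve (5) for $\Sigma_Z$. This gives a piecewise constant estimate $\hat\sigma$, which we set to zero if there are no such positions.

Under $P_{\sigma,0}$, each of these $\lfloor\ell^{1/4}\rfloor$ estimates has variance $O(\ell^{-1/2})$, and $\sigma$ varies by $O(\ell^{-1/4})$ over a segment. Chebyshev's inequality, a union bound and (9) give $\|\hat\sigma-\sigma\|_\infty\to0$ in probability, uniformly on $\mathcal K_k$.

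Cover the paths of $\mathcal K_k$ by finitely many balls from Lemma 6, with centers $\sigma_j$, radii $R_j$ and tests $\phi_{\ell,j}$. Let $\phi^{(k)}_\ell$ be the average of these tests with weights proportional to $(R_j-\|\hat\sigma-\sigma_j\|_\infty)_+$. Use equal weights if all of them vanish. Without attack, the weights depend only on pilot noise. So $\phi^{(k)}_\ell$ has conditional mean $\gamma$ given that noise.

Along any convergent sequence in $\mathcal K_k$, the weights converge in probability to constants. These are positive only for balls that contain the limiting path. Lemma 6 and compactness give

$$\limsup_\ell\ \sup_{\mathcal K_k}\big|E_{\sigma,h}\phi^{(k)}_\ell-\beta(\sigma,h)\big|\le1/k.$$

Hence $\phi_\ell^{(k_\ell)}$ has local power $\beta$ if $k_\ell\to\infty$ slowly enough. Define

$$\phi^*_\ell=\phi^0_\ell+(1-\phi^0_\ell)\,\frac{\ell-1}{\ell-\gamma}\,\phi^{(k_\ell)}_\ell.$$

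Without attack, conditioning on the pilot noise gives

$$E\phi^*_\ell=\frac\gamma\ell+\Big(1-\frac\gamma\ell\Big)\frac{\ell-1}{\ell-\gamma}\,\gamma=\gamma.$$

By (9), $E_{\sigma,h}\phi^0_\ell\to0$ uniformly on each $\mathcal K_k$, so the local power is still $\beta$. Since $\phi^*_\ell\ge\phi^0_\ell$, Lemma 7 gives the bound on misses.

(b) By Lemma 4, the function

$$\beta^*=\beta+(1-\beta)\,\frac{\gamma-\beta(\sigma,0)}{1-\beta(\sigma,0)}$$

is feasible. Apply (a) to it. ∎

Let $\Phi$ denote the standard normal distribution function.

**Corollary 1.** *Every local power with $\beta(\sigma,0)\le\gamma$ satisfies*

$$\beta(\sigma,h)\le\Phi\Big(\Phi^{-1}(\gamma)+\sqrt{\mathcal I_\sigma(h)}\Big).$$

*For any unmasked $h_0$, one sequence of exact tests attains this bound for all paths and all positive multiples of $h_0$. Another sequence has, for all $(\sigma,h)$, the power of the level-$\gamma$ chi-squared test with $J$ degrees of freedom and noncentrality $\mathcal I_\sigma(h)$.*

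*Proof:* The bound is the Neyman–Pearson lemma applied to (8). For attainment, use Theorem 1(a) with $\varphi_\sigma$ thresholding $\mu_\sigma(h_0)^{\mathsf T}x$ or $|x|^2$. ∎

*Remark 2:* If $\Omega^Z$ has full dimension, there are no pairs of type 3. The tests built for the fixed case are then automatically exact in the varying case as well.

### D. Equalized Odds

Theorem 1 equalizes false alarms, but devices with different noise may still detect attacks at different rates. To measure the cost of removing this disparity, define a seminorm on $\mathcal H$ by

$$\|h\|_*=\inf\Big\{\sum_i\sqrt{\mathcal I_{\Sigma_i}(h_i)}\ :\ h=\sum_ih_i,\ h_i\in\mathcal H,\ \Sigma_i\in\mathcal O\Big\},$$

where the sums are finite. This is the largest seminorm lying below every $\sqrt{\mathcal I_\Sigma}$ with $\Sigma\in\mathcal O$.

**Theorem 2.** *Under the assumptions of Sect. II, in both cases, every sequence of tests with asymptotic equalized odds has local power*

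$$\beta(h)\le\Phi\big(\Phi^{-1}(\gamma)+\|h\|_*\big).\tag{14}$$

*For each attack $h_0$, some sequence of exact tests has asymptotic equalized odds and attains (14) at $h_0$. If the closure of $\mathcal O$ is a compact set of positive definite matrices, some sequence of exact tests has asymptotic equalized odds and $\beta(h)>\gamma$ for every unmasked $h$.*

*Proof:* For each constant path $\Sigma$, formula (8) extends $\beta$ to a real analytic function from $\mathcal H$ to $(0,1)$. These extensions agree on the cone of attacks, which has nonempty interior in $\mathcal H$. They therefore coincide.

For all $h,h'\in\mathcal H$ and $\Sigma\in\mathcal O$, the Neyman–Pearson lemma gives

$$\Phi^{-1}\big(\beta(h+h')\big)\le\Phi^{-1}\big(\beta(h)\big)+\sqrt{\mathcal I_\Sigma(h')}.$$

This Lipschitz property of Gaussian averages is also used in [20]. Apply it successively along a decomposition $h=\sum_ih_i$, using $\Sigma_i$ at step $i$. Taking the infimum proves (14).

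For attainment, let $\mu_0$ be any linear map from $\mathcal H$ to a Euclidean space with $|\mu_0|^2\le\mathcal I_\Sigma$ for all $\Sigma\in\mathcal O$. Integrating over $s$ gives $|\mu_0|\le|\mu_\sigma|$ for every path. So $\mu_0=D_\sigma\mu_\sigma$ for a matrix with $\|D_\sigma\|\le1$.

If $x\sim\mathcal N(\mu_\sigma(h),I)$ and $Z'$ is an independent standard normal vector, then

$$D_\sigma x+(I-D_\sigma D_\sigma^{\mathsf T})^{1/2}Z'\sim\mathcal N(\mu_0(h),I).$$

Hence the power of any level-$\gamma$ test on $\mathcal N(\mu_0(h),I)$ is feasible and does not depend on $\sigma$. By Theorem 1(a), it is the local power of a sequence of exact tests.

To attain (14), use the Hahn–Banach theorem to choose a scalar $\mu_0$ with $|\mu_0|\le\|\cdot\|_*$ and $\mu_0(h_0)=\|h_0\|_*$. Then take the one-sided test.

For the last claim, fix $\Sigma_0\in\mathcal O$. The forms $\mathcal I_\Sigma$ are continuous in $\Sigma$ and share a kernel, so compactness gives $\mathcal I_\Sigma\ge\epsilon\,\mathcal I_{\Sigma_0}$ on $\mathcal O$ for some $\epsilon>0$. Take $\mu_0=\sqrt\epsilon\,\mu_{\Sigma_0}$ and the chi-squared test. ∎

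The next result explains why Theorem 1 excludes masked attacks, and why equalized odds is only asymptotic in Theorem 2. Its second part adapts an argument of Dantzig [21].

**Proposition 1.** *Consider the fixed case in steady state, and a test whose false alarm rate is $\gamma$ for all $\Sigma_Z\in\mathcal O$.*

*(a) For $\Sigma_Z\in\mathcal O$, its power against every masked attack is $\gamma$.*

*(b) Suppose $\mathcal A$ contains all symmetric matrices. If its power against an attack with $\alpha=0$ is constant on $\mathcal O$, then that power is $\gamma$.*

*Proof:* The window covariance is affine in $\Sigma_Z$. So the alarm probability is real analytic on the convex set of positive definite matrices in $\mathcal A$. If it is constant on $\mathcal O$, it is constant on this whole set. A masked attack only replaces $\Sigma_Z$ by $\Sigma_Z+f_h\in\mathcal A$, which proves (a).

For (b), take $\Sigma_Z=tI$. The residuals are independent of the watermark and have covariance $t\mathbf T_H+\mathbf T'$. Here $\mathbf T_H\succ0$ is the Toeplitz matrix of $HH^*$, and the attack changes only $\mathbf T'$. The total variation distance between the attacked and unattacked laws therefore tends to zero as $t\to\infty$. ∎

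*Remark 3:* A test that is only asymptotically fair can flag a masked attack large enough to move the covariance outside $\Omega^Z$. By part (a), every exact test must give up this ability.

## IV. EXAMPLES

### A. A Scalar Plant

Let $A=K=L=0$, $B=C=1$ and $\mathcal O=(\sigma_-,\sigma_+)$. The residual is $-\alpha e_{n-1}$ plus white noise, so exactly the attacks with $\alpha=0$ are masked. The definitions give

$$\mathcal I_\sigma(h)=\alpha^2\Sigma_E\int_0^1\frac{ds}{\Sigma_W+\sigma(s)},\qquad \|h\|_*=|\alpha|\sqrt{\frac{\Sigma_E}{\Sigma_W+\sigma_+}}.$$

Under exact equal opportunity, every device can reach the power bound for its own noise path. Under equalized odds, every device is held to the bound for the noisiest sensor.

### B. The Autonomous Vehicle

In the vehicle model of [4], every eigenvalue of $A$ equals one and $CB\neq0$. Thus $d_N=(\xi^N-1)^5$ and $k_0=0$. The affine hull of its four extreme covariances is the space of diagonal matrices.

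The first experiment in [4] uses a vertex of the polytope, which its theorem excludes. The second uses a piecewise linear covariance path. Our fixed and varying cases give tests with false alarm rate exactly $\gamma$ in these two settings, at every window length.

## V. CONCLUSION

For known LTI plants with nondegenerate Gaussian process noise, dynamic watermarking can satisfy equal opportunity exactly, even under independent symmetric measurement noise whose law changes arbitrarily. Under Gaussian noise with fixed or Lipschitz-varying positive definite covariance, this costs no local asymptotic power, and Theorem 2 gives the sharp additional cost of asymptotic equalized odds.

Exactness holds for every choice of the tuning parameters. The power guarantees are asymptotic, and our argument gives no convergence rate for the local power. Finite-window tuning and unknown process noise remain for future work.

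## REFERENCES

[1] Y. Mo and B. Sinopoli, "Secure control against replay attacks," *Allerton Conference*, 2009.

[2] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," arXiv:1606.08741.

[3] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Dynamic watermarking for general LTI systems," *IEEE CDC*, 2017.

[4] M. Olfat, S. Sloan, P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Covariance-robust dynamic watermarking," arXiv:2003.13908.

[5] M. Hardt, E. Price, and N. Srebro, "Equality of opportunity in supervised learning," *NeurIPS*, 2016.

[6] P. Hespanhol, M. Porter, R. Vasudevan, and A. Aswani, "Sensor switching control under attacks detectable by finite sample dynamic watermarking tests," arXiv:1909.00014.

[7] M. Porter, P. Hespanhol, A. Aswani, M. Johnson-Roberson, and R. Vasudevan, "Detecting generalized replay attacks via time-varying dynamic watermarking," arXiv:1909.08111.

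[8] Yu. V. Linnik, *Statistical Problems with Nuisance Parameters*. AMS, 1968.

[9] Z. Zhang, A. Ramdas, and R. Wang, "On the existence of powerful p-values and e-values for composite hypotheses," arXiv:2305.16539.

[10] J.-M. Dufour, "Rank tests for serial dependence," *J. Time Series Analysis*, 1981.

[11] E. Y. Chow and A. S. Willsky, "Analytical redundancy and the design of robust failure detection systems," *IEEE Trans. Automatic Control*, 1984.

[12] "Replay attack detection based on parity space method for cyber-physical systems," arXiv:2306.02020.

[13] L. A. Stefanski and R. J. Carroll, "Deconvoluting kernel density estimators," *Statistics*, 1990.

[14] O. Gossner and K. H. Schlag, "Finite-sample exact tests for linear regressions with bounded dependent variables," *J. Econometrics*, 2013.

[15] G. Shafer and V. Vovk, *Probability and Finance: It's Only a Game!* Wiley, 2001.

[16] N. W. Koning and S. van Meer, "Anytime validity is free: Inducing sequential tests," arXiv:2501.03982.

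[17] D. Martinez-Taboada and A. Ramdas, "Gaussian-efficient testing by betting on the mean of bounded data," arXiv:2608.21694.

[18] "Leave-one-out testing by betting," arXiv:2612.40567.

[19] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[20] H. Salman et al., "Provably robust deep learning via adversarially trained smoothed classifiers," *NeurIPS*, 2019.

[21] G. B. Dantzig, "On the non-existence of tests of 'Student's' hypothesis having power functions independent of σ," *Ann. Math. Statist.*, 1940.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.
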